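# Sharp Concentration of Stochastic Gradient Descent without Strong Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—For globally strongly convex objectives, averaged stochastic gradient descent (SGD) obeys the same Nagaev inequality as a sample mean. This paper determines what replaces that inequality when the curvature vanishes at infinity, as it does in logistic regression and for every Lipschitz convex loss. We prove a dimension-free Nagaev inequality for general step sizes and curvature profiles, and deduce tail bounds whose polynomial terms are sharp at every threshold beyond the central limit scale. For step sizes of order $t^{-\beta}$, noise of tail index $q\ge3$ and objectives of linear growth, the Polyak-Ruppert average has effective tail index $q(1-\beta)/(2-\beta)$, and we find the exact constant. Two consequences follow. In logistic regression, the mean squared error of the average attains the efficiency bound if and only if the covariate tail is $o(u^{-2-1/(1-\beta)})$. Moreover, the best decay of the error probability of the last iterate, over all stable step-size sequences fixed in advance, is $t^{-q(q-1)/(2q-1)}$, whereas $t^{1-q}$ is attainable when the horizon is known.**

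***Index Terms*—Concentration inequalities, Heavy tails, Logistic regression, Polyak-Ruppert averaging, Stochastic gradient descent.**

## I. Introduction

Stochastic approximation is the standard way to fit a statistical model to a data stream. To estimate the minimizer $\omega^*\in\mathbb R^d$ of $F(\omega)=\mathbb E f(\omega,X)$ from independent copies $X_1,X_2,\dots$ of $X$, the SGD algorithm [1] and its Polyak-Ruppert average [2, 3] are

$$\omega_t=\omega_{t-1}-\gamma_t\nabla f(\omega_{t-1},X_t),\qquad \bar\omega_t=\frac{\omega_1+\cdots+\omega_t}{t}. \tag{1}$$

The classical step sizes are $\gamma_t=\gamma_1t^{-\beta}$ with $\beta\in(1/2,1)$. The algorithm is usually run only once, so the probability of a large error matters as much as the limit distribution.

For gradient noise with a finite $q$-th moment, Zhang, Lou and Wu [4] proved a bound of the form

$$\mathbb P(|\alpha^\top(\bar\omega_t-\omega^*)|>z)\le \frac{Ct}{(tz)^q}+2e^{-ctz^2},\qquad |\alpha|=1, \tag{2}$$

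extending a result of [5] for linear regression. This is the dichotomy between Gaussian and polynomial behavior that Nagaev [6] established for independent sums. The proof of (2) requires $F$ to be strongly convex on all of $\mathbb R^d$, which excludes logistic, Huber and quantile regression. Non-asymptotic results for objectives that are only locally strongly convex are available under bounded gradients, moments of all orders, or exponential-type moments [7, 8, 9, 10]. Under polynomial moments, recent work treats minimax optimization rates [11], the comparison with clipping [12], finite-horizon stationarity in nonconvex problems [13], and exact tails of constant-step iterates with infinite variance [14]. To our knowledge, the sharp tail of (1) without global strong convexity has not been identified.

The purpose of this paper is to identify it. We show that, among smooth convex objectives with a nondegenerate minimum, a bound of the form (2) holds exactly for those of quadratic growth. Under slower polynomial growth, a large gradient received in the first few steps is forgotten only polynomially fast. For linear growth and $q\ge3$, the polynomial term in (2) must be replaced by

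$$(tz)^{-q(1-\beta)/(2-\beta)},\qquad t^{-1/2}\le z\le t^{1-\beta}.$$

At the value $\beta=2/3$ suggested by strongly convex theory [4], the tail index drops from $q$ to $q/4$. The loss is large enough to destroy mean-square efficiency, and we obtain the exact tail condition under which efficiency survives. We also find the step-size sequence that makes the last iterate most reliable.

Our method keeps one idea from the functional dependence measures of [4, 15], namely to quantify the effect of a single input. Without strong convexity that effect is nonlinear in the size of the input, and one $L^q$ norm cannot describe it. We work instead with the size of the displacement at time $s$ that is needed to cause an error $z$ at time $t$. Below this moving barrier the recursion contracts at a deterministic, time-varying rate, and the problem reduces to one scalar martingale. The argument is related to subgeometric drift conditions for Markov chains [16]. The superlinear area created by one large jump is known in queueing theory [17], and big-jump descriptions of SGD appear in [14, 18].

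Section II states the general inequality. Section III gives the sharp tail bounds and exact asymptotics. Section IV treats efficiency and the choice of step sizes. The proofs are in Section V.

We write $|\cdot|$ for the Euclidean norm, $a\vee b=\max(a,b)$, $\mathcal F_s=\sigma(X_1,\dots,X_s)$ and $\Gamma_t=\gamma_1+\dots+\gamma_t$. The initial value $\omega_0$ is deterministic. The constants $c,C,K$ are positive and may change from line to line. Unless stated otherwise, they depend only on $\gamma_1$, $\beta$, $|\omega_0-\omega^*|$ and the constants in the assumptions. In particular, they do not depend on $t$, $z$ or $d$.

## II. A Nagaev inequality under vanishing curvature

### A. Assumptions

Put $x_t=\omega_t-\omega^*$, $\bar x_t=\bar\omega_t-\omega^*$ and $h(x)=\nabla F(\omega^*+x)$. The noise $\xi(\omega,X)=\nabla f(\omega,X)-\nabla F(\omega)$ is assumed to be centered. With $\xi_t=\xi(\omega_{t-1},X_t)$, the recursion becomes

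$$x_t=x_{t-1}-\gamma_th(x_{t-1})-\gamma_t\xi_t. \tag{3}$$

**Assumption 1.** There are $\mu,L>0$ and $\theta\in[0,1]$ such that, for all $x$,
$$x^\top h(x)\ge |h(x)|^2/L\qquad\text{and}\qquad x^\top h(x)\ge\mu|x|^2(1+|x|)^{-\theta}.$$
The step sizes are deterministic and lie in $(0,1/L]$.

**Assumption 2.** There are $q>2$ and $M>0$ such that $\mathbb P(|\xi(\omega,X)|>u)\le(M/u)^q$ for all $\omega$ and $u>0$.

**Assumption 3.** The Hessian $H=\nabla^2F(\omega^*)$ exists, and $|h(x)-Hx|\le\varrho|x|^2$ for all $x$.

Strong convexity corresponds to $\theta=0$. Every convex $F$ with an $L$-Lipschitz gradient and a positive definite Hessian at $\omega^*$ satisfies both inequalities of Assumption 1 with $\theta=1$. The first is cocoercivity, and the second holds because $r\mapsto e^\top h(re)$ is nondecreasing for each unit vector $e$.

Assumption 2 gives $\mathbb E|\xi(\omega,X)|^2\le\sigma^2:=qM^2/(q-2)$. Unlike the noise condition in [4], it asks for no continuity of the random gradient, but it is uniform in $\omega$. This suits Lipschitz losses. The next assumption is used only for lower bounds, and says that $\theta$ and $q$ are the true exponents.

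**Assumption 4.** (a) $|h(x)|\le L_1|x|(1+|x|)^{-\theta}$ for all $x$. (b) There is $m_0>0$ such that $\mathbb P(|\xi(\omega,X)|>u)\ge m_0u^{-q}$ for all $\omega$ and $u\ge1$.

### B. Concentration inequality

The curvature available in the ball of radius $r$ is
$$\lambda(r)=\inf_{0<|x|\le r}\frac{x^\top h(x)}{|x|^2}.$$
Given $\rho_0\ge\dots\ge\rho_t>0$, define the smoothed norms $U_s(x)=(\rho_s^2+|x|^2)^{1/2}-\rho_s$. They satisfy $U_s(x)\le|x|\le U_s(x)+\rho_s$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that the numbers $w_s\ge0$ and $a_s>0$ satisfy*

$$a_{s-1}\ge w_{s-1}+\Big\{1-\frac{\gamma_s}{2}\lambda\Big(\rho_0+\frac1{a_{s-1}}\Big)\Big\}a_s,\qquad 1\le s\le t, \tag{4}$$

$$a_0|x_0|+\sum_{s=1}^ta_s\Big(\frac{\sigma^2\gamma_s^2}{2\rho_s}+\rho_{s-1}-\rho_s\Big)\le\frac12. \tag{5}$$

*Put $b_s=\gamma_sa_s$ and $B_p=\sum_{s=1}^tb_s^p$. Then, with constants depending only on $q$,*

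$$\mathbb P\Big(\max_{n\le t}\Big\{\sum_{s<n}w_sU_s(x_s)+a_nU_n(x_n)\Big\}>1\Big)\le C_qM^qB_q+2\exp\Big(-\frac{c_q}{M^2B_2}\Big). \tag{6}$$

*Remark 1.* The number $1/a_s$ is the barrier at time $s$. Condition (4) charges only the curvature available below it. A noise vector of size $1/b_s$ is needed to cross the barrier in one step, so the first term in (6) is a sum of single-jump probabilities. The proof uses only the first inequality of Assumption 1 and the fact that the $\xi_s$ are martingale differences obeying Assumption 2 conditionally. □

## III. Sharp tail probabilities

In this section $\gamma_t=\gamma_1t^{-\beta}$ with $\beta\in(1/2,1)$. Define

$$R_t=t^{(1-\beta)/\theta},\qquad \kappa=\frac{1-\beta}{1-\beta+\theta},$$

with $R_t=\infty$ if $\theta=0$. The radius $R_t$ is the order of the largest displacement that $t$ steps are guaranteed to undo.

### A. Concentration of the SGD iterates

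For $z>R_t$ let $p_t(z)=z^{-q}$, and for $z\le R_t$ let
$$p_t(z)=\frac{t^{(1-q)\beta}(1+z)^\theta}{z^q}+\frac1{R_t^{q}}.$$

**Theorem 2.** *Under Assumptions 1 and 2 with $\theta>0$, for all $t\ge1$ and $z>0$,*
$$\mathbb P(|\omega_t-\omega^*|>z)\le Cp_t(z)+Ce^{-cz^2t^\beta}.$$
*If Assumption 4 also holds, this probability is at least $cp_t(z)$ for all large $t$ and all $z\ge t^{-\beta/2}$.*

*Remark 2.* For $z\le1$, the first term of $p_t(z)$ is the polynomial term in [4, Theorem 9], and it comes from a recent jump. The second term comes from an early jump that has not yet been undone. It does not decrease with $z$ until $z$ reaches $R_t$. □

### B. Concentration of the Polyak-Ruppert averaging estimator

Let $S_t^*=\max_{n\le t}|x_1+\dots+x_n|$. For $z>R_t$ let $\bar p_t(z)=z^{-q}$, and for $z\le R_t$ let

$$\bar p_t(z)=\frac{t}{(tz)^q}+\frac{t^{1-q\beta}}{(t^{1-\beta}z)^{q/(1+\theta)}}+\frac1{(tz)^{q\kappa}}. \tag{7}$$

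**Theorem 3.** *Under Assumptions 1–3, for all $t\ge1$ and $z>0$,*

$$\mathbb P(|\bar\omega_t-\omega^*|>z)\le\mathbb P(S_t^*>tz)\le C\bar p_t(z)+Ce^{-ctz^2}. \tag{8}$$

*If $\theta>0$ and Assumption 4 holds, then $\mathbb P(S_t^*>tz)\ge c\bar p_t(z)$ for all large $t$ and all $z\ge t^{-1/2}$. If moreover $d=1$, the same lower bound holds for $\mathbb P(|\bar\omega_t-\omega^*|>z)$.*

*Remark 3.* The three terms in (7) describe three kinds of jump. The first stays in the region where $F$ is nearly quadratic. The second leaves that region, so its height and its duration both grow with its size. The third occurs at the start, when the step size is large, and must be undone by much smaller steps. For $\theta=1$ and $q\ge3$, the third term dominates the other two throughout $t^{-1/2}\le z\le R_t$. □

For $\theta=0$, (8) has the form (2). No weaker growth condition suffices.

**Corollary 4.** *Let $F$ be convex with an $L$-Lipschitz gradient, let Assumption 3 hold with $H$ positive definite, and fix $q>2$ and $\gamma_1\le1/L$. The following are equivalent.*

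*(i) There are $C,c>0$ such that $\mathbb P(|\bar\omega_t-\omega^*|>z)\le Ct(tz)^{-q}+Ce^{-ctz^2}$ for all $t$, all $z$, and all i.i.d. centered additive noise with $\mathbb E|\xi_1|^q\le1$.*

*(ii) $\inf_{\omega\ne\omega^*}\{F(\omega)-F(\omega^*)\}/|\omega-\omega^*|^2>0$.*

### C. Exact asymptotics for Lipschitz objectives

Suppose that $F$ is convex and Lipschitz. Its recession function is $F_\infty(v)=\lim_{J\to\infty}F(Jv)/J$. Let $\Phi_u(v)$ be the unique solution of $\dot\Phi_u\in-\partial F_\infty(\Phi_u)$ with $\Phi_0=v$; see [19]. Assumption 1 gives $F_\infty(v)\ge\mu|v|$, so $|\Phi_u(v)|\le(|v|-\mu u)\vee0$. Define

$$\mathcal A(v)=\int_0^\infty\Phi_{\gamma_1r^{1-\beta}/(1-\beta)}(v)\,dr.$$

**Theorem 5.** *Let $F$ be convex and Lipschitz, and let Assumptions 1–3 hold with $\theta=1$ and $q\ge3$. Suppose that for each $\omega$ there is a measure $\nu_\omega$ on $\mathbb R^d\setminus\{0\}$, possibly zero, such that*
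$$\lim_{u\to\infty}u^q\,\mathbb E\varphi(-\xi(\omega,X)/u)=\int\varphi\,d\nu_\omega$$
*for every bounded continuous $\varphi$ vanishing near the origin. Put $\nu=\sum_{s\ge1}\gamma_s^q\,\mathbb E\nu_{\omega_{s-1}}$. There is $K$ such that, for every unit vector $\alpha$ and every sequence with $K\sqrt{(\log t)/t}\le z_t=o(t^{1-\beta})$,*

$$(tz_t)^{q(1-\beta)/(2-\beta)}\;\mathbb P\big(\alpha^\top(\bar\omega_t-\omega^*)>z_t\big)\longrightarrow\nu\{v:\alpha^\top\mathcal A(v)>1\}.$$

*The same holds with the norm in place of the projection on both sides.*

*Remark 4.* Beyond the Gaussian range, the tail is determined by the objective at infinity and by the noise along the first iterates. If $e$ minimizes $F_\infty$ on the unit sphere, then $F_\infty(e)e\in\partial F_\infty(e)$. The flow from $e$ is therefore radial and $\mathcal A(e)\ne0$. Since $\mathcal A$ is continuous and homogeneous, the limit for the norm is positive whenever $e$ lies in the support of $\nu$. □

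## IV. Efficiency and the choice of step sizes

### A. Mean-square efficiency

We keep the step sizes of Section III. Suppose that Assumptions 1–3 hold and that $\omega\mapsto\xi(\omega,X)$ is continuous in $L^2$ at $\omega^*$. By [3, Theorem 2], $\sqrt t(\bar\omega_t-\omega^*)$ converges in law to $N(0,\Sigma)$, where $\Sigma=H^{-1}\mathrm{Cov}\{\xi(\omega^*,X)\}H^{-1}$. We call $\bar\omega_t$ *mean-square efficient* if $t\,\mathbb E|\bar\omega_t-\omega^*|^2\to\mathrm{Tr}(\Sigma)$.

**Theorem 6.** *Assume the conditions just stated, with $\theta>0$, and put $q_*=2+\theta/(1-\beta)$.*

*(i) For $0<p<q$,*
$$\mathbb E|\bar\omega_t-\omega^*|^p\le C_p\big\{t^{-p/2}+t^{-(q-p)(1-\beta)/\theta}\big\}.$$
*Under Assumption 4, the left side is at least $ct^{-(q-p)(1-\beta)/\theta}$.*

*(ii) If $\sup_\omega\mathbb P(|\xi(\omega,X)|>u)=o(u^{-q_*})$, then $\bar\omega_t$ is mean-square efficient.*

*(iii) If Assumption 4(a) holds and $\bar\omega_t$ is mean-square efficient, then $\mathbb P(|\xi(\omega_0,X)|>u)=o(u^{-q_*})$.*

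*Remark 5 (Logistic regression).* Let $X=(Z,Y)$ with $Y\in\{-1,1\}$, let $f(\omega,X)=\log(1+e^{-Y\omega^\top Z})$, and start at $\omega_0=0$. Suppose that $\mathbb E|Z|^3<\infty$, that $\mathbb EZZ^\top$ is nonsingular, and that $F$ has a minimizer. The conditions of Theorem 6 and Assumption 4(a) then hold with $\theta=1$. Also $|\xi(\omega,X)|\le|Z|+\mathbb E|Z|$ and $|\xi(0,X)|\ge|Z|/2-\mathbb E|Z|$. Hence averaged SGD is mean-square efficient **if and only if**
$$\mathbb P(|Z|>u)=o\big(u^{-2-1/(1-\beta)}\big).$$
A finite fourth moment does not suffice for any $\beta\in(1/2,1)$. For example, if $\beta=2/3$ and $\mathbb P(|Z|>u)\asymp u^{-4}$, then part (i) and (13) below show that the mean squared error has exact order $t^{-2/3}$, although the efficient central limit theorem holds. □

### B. The optimal step-size sequence

Large steps amplify recent jumps, while small steps cannot undo early ones. The next theorem resolves this conflict. Its constants may depend on $z$.

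**Theorem 7.** *Let Assumptions 1, 2 and 4 hold with $\theta>0$. Fix $z>0$ and put*
$$\beta_*=\frac{q}{q+\theta(q-1)}.$$

*(i) For every deterministic sequence $(\gamma_s)_{s\ge1}$ in $(0,1/L]$, monotone or not,*
$$\limsup_{t\to\infty}t^{(q-1)\beta_*}\,\mathbb P(|\omega_t-\omega^*|>z)>0.$$

*(ii) For $\gamma_s=\gamma_1s^{-\beta_*}$, this upper limit is finite.*

*(iii) There is $A>0$ such that the horizon-dependent steps $\gamma_1=\dots=\gamma_t=A/t$ give $\mathbb P(|\omega_t-\omega^*|>z)=O(t^{1-q})$.*

*Remark 6.* For linear growth, $\beta_*=q/(2q-1)$. Not knowing the horizon thus reduces the exponent of the error probability from $q-1$ to $q(q-1)/(2q-1)$. For bounded gradients, the gaps between such schedules that are studied in [20] are logarithmic. □

## V. Proofs

### A. Lemmas

The first lemma is the martingale form of Nagaev's inequality [21, 22].

**Lemma 8.** *Let $p>2$. Let $(D_s)$ be real martingale differences whose conditional second and $p$-th absolute moments are bounded by constants $v_s$ and $k_s$. Then, for $u>0$,*
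$$\mathbb P\Big(\max_{n\le t}\sum_{s\le n}D_s>u\Big)\le C_pu^{-p}\sum_{s\le t}k_s+\exp\Big(-\frac{c_pu^2}{\sum_{s\le t}v_s}\Big).$$

The next two lemmas are used for lower bounds and hold for general step sizes.

**Lemma 9.** *Under Assumptions 1, 2 and 4(a), there are $c_1,K_1>0$ with the following property. If $|x_s|\ge K_1\sup_{n>s}\gamma_n^{1/2}$, then with conditional probability at least $3/4$ given $\mathcal F_s$,*
$$|x_n-x_s|\le|x_s|/2\quad\text{for all }n\ge s\text{ with }\Gamma_n-\Gamma_s\le c_1(1+|x_s|)^\theta.$$

*Proof.* Put $r=|x_s|$ and $c_1=1/(6L_1)$. On the ball of radius $r/2$ about $x_s$ we have $|h|\le\frac32L_1r(1+r)^{-\theta}$. In the stated time range, the drift accumulated up to the first exit from this ball is therefore at most $r/4$. By Doob's inequality, the accumulated noise exceeds $r/4$ with probability at most $16\sigma^2c_1(1+r)r^{-2}\sup_{n>s}\gamma_n$. This is at most $1/4$ for large $K_1$. □

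**Lemma 10.** *Under Assumption 2, let $E_s\subset\{|\xi_s|>u_s\}$, $s\in I$, be events with $\mathbb P(E_s)\ge cu_s^{-q}$. Then $\mathbb P(\bigcup_IE_s)\ge c'\min(1,\sum_Iu_s^{-q})$.*

*Proof.* Put $N=\sum_I\mathbb I_{E_s}$ and $S=\sum_Iu_s^{-q}$. Then $\mathbb EN\ge cS$, and successive conditioning gives $\mathbb EN^2\le M^qS+M^{2q}S^2$. Now use $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. □

### B. Proof of Theorem 1

Fix $s$, and write $x=x_{s-1}$ and $x'=x-\gamma_sh(x)$. Since $\gamma_s|h(x)|^2\le x^\top h(x)$, for every $r\ge|x|$ we have

$$|x'|^2\le\{1-\gamma_s\lambda(r)\}|x|^2. \tag{9}$$

Concavity of the square root and the bound $U_{s-1}(x)\le|x|^2(\rho_{s-1}^2+|x|^2)^{-1/2}$ then give
$$U_{s-1}(x')\le\{1-\gamma_s\lambda(r)/2\}U_{s-1}(x).$$
The function $U_s$ is $1$-Lipschitz, its Hessian is bounded by $1/\rho_s$, and $U_s\le U_{s-1}+\rho_{s-1}-\rho_s$. Put $\zeta_s=U_s(x_s)-\mathbb E\{U_s(x_s)\mid\mathcal F_{s-1}\}$. Since $x_s=x'-\gamma_s\xi_s$, we obtain

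$$U_s(x_s)\le\Big\{1-\frac{\gamma_s\lambda(r)}2\Big\}U_{s-1}(x_{s-1})+\frac{\sigma^2\gamma_s^2}{2\rho_s}+\rho_{s-1}-\rho_s+\zeta_s. \tag{10}$$

Here $|\zeta_s|\le\gamma_s(|\xi_s|+\sigma)$ and $\mathbb E(\zeta_s^2\mid\mathcal F_{s-1})\le\sigma^2\gamma_s^2$.

Let $V_n$ be the expression in braces in (6), and let $\tau$ be the first $n$ with $V_n>1$. For $s\le\tau$ we have $a_{s-1}U_{s-1}(x_{s-1})\le1$, so (10) applies with $r=\rho_0+1/a_{s-1}$. By (4),
$$V_s-V_{s-1}\le a_s\Big(\frac{\sigma^2\gamma_s^2}{2\rho_s}+\rho_{s-1}-\rho_s\Big)+a_s\zeta_s.$$
In view of (5), the event $\tau\le t$ forces $\max_{n\le t}\sum_{s\le n}a_s\zeta_s>1/2$.

We may assume $\sigma^2B_2\le1/4$, since otherwise (6) is trivial for small $c_q$. Define
$$\pi(b)=\sup_\omega\mathbb E\big[\min\{1,b(|\xi(\omega,X)|+\sigma)\}^{q+1}\big].$$
Integrating the tail gives $\pi(b)\le C_qM^qb^q$. Let $D_s$ be $a_s\zeta_s\mathbb I\{|a_s\zeta_s|\le1\}$ minus its conditional mean. The absolute values of these means sum to at most $\sigma^2B_2\le1/4$. The probability that some term is truncated is at most $\sum_s\pi(b_s)$. Lemma 8, with $p=q+1$, $u=1/4$, $v_s=\sigma^2b_s^2$ and $k_s=2^{q+1}\pi(b_s)$, gives

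$$\mathbb P(\tau\le t)\le C_q\sum_{s=1}^t\pi(b_s)+2\exp\{-c_q/(M^2B_2)\}. \tag{11}$$

This proves (6). □

When $\rho_0\le1$, Assumption 1 gives $\frac12\lambda(\rho_0+1/a)\ge c_0\min(1,a^\theta)$, where $c_0=\mu/6$. We use this below to verify (4).

### C. Proof of Theorem 2

*Upper bound.* For large $z$, apply Theorem 1 with $\rho_s=1$, $w_s=0$ and $a_s=2/z$. Since $\sum_s\gamma_s^2<\infty$, we get

$$\mathbb P\Big(\sup_s|x_s|>z\Big)\le Cz^{-q}. \tag{12}$$

After enlarging $C$, this holds for all $z>0$, and it settles the case $z>R_t$. By enlarging $C$ again, we may assume that $t$ is large and $Kt^{-\beta/2}\le z\le R_t$.

Let $J$ solve $J'=c_0\min(J,J^{1-\theta})$ with $J(0)=z/2$. Take $w_s=0$, $\rho_s=(s\vee1)^{-\beta/2}$ and $a_s=1/J(\Gamma_t-\Gamma_s)$. Convexity of $J$ gives
$$\frac1{a_s}\ge\frac{1-c_0\gamma_s\min(1,a_{s-1}^\theta)}{a_{s-1}},$$
which implies (4).

The function $J$ reaches $1$ in time $O(\log t)$, and thereafter $J^\theta$ grows linearly. Hence $a_s\le C/R_t$ for $s\le t/2$. For $s>t/2$, use $\Gamma_t-\Gamma_s\ge(t-s)\gamma_t$ and compare the sums with integrals. For $p\in\{2,q\}$ this gives
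$$\sum_{s>t/2}a_s^p\le Ct^\beta z^{-p}(1+z)^\theta,\qquad\sum_{s>t/2}a_s\le Ct^\beta(z^{-1}+\log t).$$
The left side of (5) is therefore at most
$$CR_t^{-1}\sum_{s\le t}s^{-3\beta/2}+Ct^{-\beta/2}(z^{-1}+\log t).$$
Since $R_t\ge t^{1-\beta}$, this is at most $1/2$ for large $K$ and $t$. The same estimates give $B_q\le Cp_t(z)$ and $B_2\le C(t^{-\beta}z^{-2}+t^{-\delta})$ for some $\delta>0$. Finally, $|x_t|>z$ implies $a_tU_t(x_t)>1$, and $e^{-ct^\delta}\le CR_t^{-q}$. Theorem 1 gives the bound.

*Lower bound.* Let $r\ge R_t$. If $\gamma_1|\xi_1|>|x_0|+Kr$, then $|x_1|>Kr$ by (9). For large $K$, Lemma 9 then covers all the steps $1,\dots,t$, because $\Gamma_t\le CR_t^\theta$. Thus, without using Assumption 4(b),

$$\mathbb P\big(|x_t|>r,\ |\bar x_t|>r\big)\ge\tfrac34\,\mathbb P(|\xi(\omega_0,X)|>Cr),\qquad r\ge R_t. \tag{13}$$

Under Assumption 4(b), this yields the lower bound $c(z\vee R_t)^{-q}$.

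Now let $t^{-\beta/2}\le z\le R_t$, and put $I=\{s:0\le t-s\le c_2t^\beta(1+z)^\theta\}$. For small $c_2$, every $s\in I$ satisfies $s>t/2$ and $\Gamma_t-\Gamma_s\le c_1(1+z)^\theta$. By the upper bound, $\mathbb P(|x_{s-1}|\le Kz)\ge1/2$ for large $K$ and $t$. On this event, $\gamma_s|\xi_s|>2Kz$ implies $|x_s|>Kz$. Lemma 9 shows that
$$E_s=\{\gamma_s|\xi_s|>2Kz,\ |x_t|>z\}$$
has probability at least $c(\gamma_s/z)^q$. Lemma 10 gives the remaining term of $p_t(z)$. □

### D. Proof of Theorem 3

We first construct the barrier. Let $y\ge K\sqrt t$, and for large constants $s_0$ and $K_0$ define

$$\psi(v)=v\vee v^{1/(1+\theta)},\qquad n_*=s_0y^{1-\kappa},\qquad a_s=K_0\,\psi\big((s\vee n_*)^\beta/y\big).$$

We have $n_*^\beta/y=s_0^\beta y^{-\kappa(1+\theta)}$ and $(1-\kappa)(1-\beta)=\kappa\theta$. The inverse of $\psi$ is $a\mapsto a\min(1,a^\theta)$. Consequently,

$$y^{-\kappa}\le a_0\le Cy^{-\kappa},\qquad\min(1,a_s^\theta)\ge y^{-\kappa\theta}=(s_0/n_*)^{1-\beta}, \tag{14}$$

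$$K_0(s\vee n_*)^\beta\le y\,a_s\min(1,a_s^\theta)\le K_0^2(s\vee n_*)^\beta. \tag{15}$$

If $\theta=0$, then $b_s=\gamma_sa_s\le C/y$ for all $s$. If $\theta>0$, there are three ranges:

- for $s\le n_*$, we have $b_s\le Cs^{-\beta}y^{-\kappa}$;
- for $n_*<s\le y^{1/\beta}$, we have $b_s=Cs^{-\beta}(s^\beta/y)^{1/(1+\theta)}$;
- for the remaining $s$, we have $b_s=C/y$.

Let $p\in\{2,q\}$. In the middle range, $sb_s^p$ is a multiple of a power of $s$. The sum of $b_s^p$ over this range is thus at most a constant times the value of $sb_s^p$ at the upper endpoint, plus $Cn_*^{1-p\beta}y^{-p\kappa}\log y$. Since $p\beta>1$, as $y\to\infty$,

$$\sum_{s=m+1}^tb_s^p\le Cy^{-p\kappa}\Big\{\sum_{s>m}s^{-p\beta}+o(1)\Big\}+CG_p+Cty^{-p}. \tag{16}$$

One may always take $G_p=y^{1/\beta-p}$. If $t\le y^{1/\beta}$, one may instead take $G_p=t^{1-p\beta}(t^\beta/y)^{p/(1+\theta)}$. In particular, the first two ranges contribute at most $Cy^{-\delta}$ to $B_2$ for some $\delta>0$, and

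$$B_2\le C(ty^{-2}+y^{-\delta}). \tag{17}$$

**Lemma 11.** *Under Assumptions 1–3, there are $C_*$ and $K$ such that the following holds for $y\ge K\sqrt t$ and $0\le m\le t$. If $a_m|x_m|\le1/4$, then*
$$\Big|\sum_{s=m}^nx_s\Big|\le C_*y\quad\text{and}\quad a_n|x_n|\le C_*\qquad\text{for all }m\le n\le t,$$
*except on an event whose conditional probability given $\mathcal F_m$ is at most*
$$C\sum_{s=m+1}^tb_s^q+Ce^{-cy^2/t}+Ce^{-cy^\delta}.$$

*Proof.* We apply Theorem 1 from time $m$, with $w_s=1/y$ and $\rho_s=(s\vee1)^{1/2-\beta}$. Put $\Delta_s=c_0\gamma_s\min(1,a_{s-1}^\theta)a_s$. For (4), it suffices that $\Delta_s\ge1/y+a_s-a_{s-1}$.

Since $a_{s-1}\ge a_s/2$, (15) gives $\Delta_s\ge2/y$ for large $K_0$. The difference $a_s-a_{s-1}$ vanishes for $s\le n_*$ and is at most $a_s/s$ for $s>n_*$. In the latter case, (14) gives $\Delta_s\ge c_0\gamma_1s_0^{1-\beta}a_s/s\ge2a_s/s$ for large $s_0$. This proves (4).

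The summands in (5) are at most $Cb_ss^{-1/2}$. Applying the Cauchy-Schwarz inequality on the first two ranges, we bound their sum by
$$C\sqrt t/y+C(y^{-\delta}\log y)^{1/2}.$$
This is at most $1/4$ for large $K$, so (5) holds.

We also apply Theorem 1 to the partial sums of the $\xi_s$, taking $h=0$, unit steps, $\rho_s=y$, $a_s=1/y$ and $w_s=0$. Since $1/y\le Cb_s$, the two applications and (17) show that, outside an event of the stated probability,

$$\frac1y\sum_{m\le s<n}U_s(x_s)+a_nU_n(x_n)\le1,\qquad\Big|\sum_{m<s\le n}\xi_s\Big|\le2y,\qquad m\le n\le t. \tag{18}$$

Because $a_n\rho_n\le C$, (18) bounds $a_n|x_n|$. For $n>m$, summation by parts in (3) gives
$$\sum_{m\le s<n}h(x_s)=\frac{x_m}{\gamma_{m+1}}-\frac{x_n}{\gamma_n}+\sum_{m<s<n}\Big(\frac1{\gamma_{s+1}}-\frac1{\gamma_s}\Big)x_s-\sum_{m<s\le n}\xi_s.$$
Assumptions 1 and 3 imply $|x-H^{-1}h(x)|\le C\min(|x|,|x|^2)\le CU_s(x)$. Moreover, $|x_s|\le\rho_s+U_s(x_s)$, $(s+1)^\beta\le2ya_s$, and
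$$n^\beta\rho_n+\sum_{s=1}^ns^{\beta-1}\rho_s\le C\sqrt t.$$
Combining these facts with (18) gives $|\sum_{s=m}^nx_s|\le C(y+\sqrt t)\le C_*y$. The case $n=m$ follows from $ya_m\ge1$. □

*Upper bound.* For $z>R_t$, use (12). Otherwise put $y=tz/(2C_*)$. If $y<K\sqrt t$, the exponential term makes (8) trivial. If $y\ge K\sqrt t$, then $a_0|x_0|\le1/4$ by (14), and Lemma 11 applies with $m=0$. By (16), $B_q\le C\bar p_t(z)$; when $t>y^{1/\beta}$, we use $y^{1/\beta-q}\le ty^{-q}$ here. Since $e^{-cy^\delta}\le Cy^{-q\kappa}$, (8) follows.

*Lower bound.* By (13), we need only consider $t^{-1/2}\le z\le R_t$. Put $y=Ktz$. By (17) and $B_q\le B_2^{q/2}$, we can choose $K$ so that both $(4M)^qB_q$ and the exceptional probability in Lemma 11 are at most $1/8$. Note that $n_*\le Ct$.

Fix $s\le t/2$ and put $N=\lfloor c_2ya_s\rfloor$. By (14) and (15), $ya_s\le C(s\vee n_*)$. For small $c_2$ we therefore have
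$$N\le t/2,\qquad\Gamma_{s+N}-\Gamma_s\le c_1(1\vee a_s^{-1})^\theta.$$
For the second inequality, use $\Gamma_{s+N}-\Gamma_s\le N\gamma_s$ and (15) if $s>n_*$. Use $\Gamma_{s+N}-\Gamma_s\le C(c_2n_*)^{1-\beta}$ and (14) if $s\le n_*$. Also, $1/a_s\ge c\min(1,ys^{-\beta})\ge c\gamma_s^{1/2}$.

With probability at least $7/8$, the conclusions of Lemma 11 with $m=0$ hold up to time $s-1$. Suppose that they do and that $b_s|\xi_s|>2K_2$, where $K_2$ is large. This event has probability at least $cb_s^q$, and on it $|x_s|\ge K_2/a_s$. By Lemma 9, with conditional probability at least $3/4$, the iterates $x_s,\dots,x_{s+N}$ lie within $|x_s|/2$ of $x_s$. In that case

$$\Big|\sum_{n=s}^{s+N}x_n\Big|\ge\frac{c_2K_2y}{2}>(2C_*+3)y, \tag{19}$$

and hence $S_t^*>y$. Lemma 10 gives $\mathbb P(S_t^*>tz)\ge c\sum_{s\le t/2}b_s^q$. This sum dominates the three terms of (7), by $\psi(v)\ge v$, by $\psi(v)\ge v^{1/(1+\theta)}$, and by its first summand, respectively.

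Now let $d=1$, and suppose without loss of generality that $x_s>0$. Let $\tau$ be the first $n>s$ with $x_n\le0$. Since $x-\gamma_nh(x)\ge0$ for $x>0$, we have $|x_\tau|\le\gamma_\tau|\xi_\tau|$. With conditional probability at least $7/8$, $b_n|\xi_n|\le1/4$ for all $s<n\le t$. In that case $a_\tau|x_\tau|\le1/4$ if $\tau\le t$. Lemma 11 at time $\tau$ gives $|\sum_{n=\tau}^tx_n|\le C_*y$, outside a further event of conditional probability at most $1/8$.

The terms with $s\le n<\tau$ are positive. Thus, with conditional probability at least $1/2$, (19) gives $\sum_{n=1}^tx_n>3y-|x_0|>y$. Lemma 10 completes the proof. □

### E. Proof of Corollary 4

Under (ii), convexity gives Assumption 1 with $\theta=0$, and Theorem 3 gives (i).

If (ii) fails, there is a sequence of vectors $v$ along which $F(\omega^*+v)-F(\omega^*)=o(|v|^2)$. Necessarily $|v|\to\infty$. Put $g=\{x_0-\gamma_1h(x_0)-v\}/\gamma_1$. Let the noise equal each of $\pm g$ with probability $|g|^{-q}/2$, and $0$ otherwise.

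Fix $t$. With probability $(1+o(1))\gamma_1^q|v|^{-q}/2$, we have $x_1=v$ and $\xi_2=\dots=\xi_t=0$. Along this path $F$ does not increase after the first step, so $|h(x_s)|^2\le2L\{F(\omega_s)-F(\omega^*)\}=o(|v|^2)$. Hence $\bar x_t=v+o(|v|)$. Taking $z=|v|/2$ in (i) and letting $|v|\to\infty$ gives $\gamma_1^q/2\le2^qCt^{1-q}$. This is false for large $t$. □

### F. Proof of Theorem 5

Put $y=tz_t$ and $J=y^\kappa$. Then $J\to\infty$, $J^{1+1/(1-\beta)}=y$ and $J^{1/(1-\beta)}=o(t)$. Since $\Phi_{ru}(rv)=r\Phi_u(v)$, we have $\mathcal A(rv)=r^{1/\kappa}\mathcal A(v)$. Also $|\mathcal A(v)|\le C|v|^{1/\kappa}$. Fix $m\ge1$.

*Step 1: the tail of $x_m$.* Since $h$ is bounded, $x_m+\sum_{s\le m}\gamma_s\xi_s$ is bounded. Let $\varphi$ be bounded and Lipschitz, and let it vanish near the origin. For small $\varepsilon>0$, the probability that two of $|\xi_1|,\dots,|\xi_m|$ exceed $\varepsilon J$ is $O(J^{-2q})$. Outside that event, for large $J$,
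$$\Big|\varphi(x_m/J)-\sum_{s\le m}\varphi(-\gamma_s\xi_s/J)\Big|\le C_{m,\varphi}\,\varepsilon\;\mathbb I\Big\{\max_{s\le m}|\xi_s|>c_\varphi J\Big\}.$$
By conditioning and dominated convergence, and then letting $\varepsilon\to0$, we obtain

$$J^q\,\mathbb E\varphi(x_m/J)\to\int\varphi\,d\nu^{(m)},\qquad\nu^{(m)}=\sum_{s\le m}\gamma_s^q\,\mathbb E\nu_{\omega_{s-1}}. \tag{20}$$

*Step 2: recovery from a large displacement.* We claim that, if $v_t\to v$ and the recursion is restarted from $x_m=Jv_t$, then

$$y^{-1}\sum_{s=m}^tx_s\to\mathcal A(v)\quad\text{in probability}. \tag{21}$$

The functions $F_J(v)=\{F(\omega^*+Jv)-F(\omega^*)\}/J$ are convex and uniformly Lipschitz. They therefore converge to $F_\infty$ uniformly on compact sets. Put $u_s=(\Gamma_s-\Gamma_m)/J$ and $N_s=J^{-1}\sum_{m<i\le s}\gamma_i\xi_i$. By Doob's inequality, $\sup_s|N_s|\to0$ in probability.

Let $P(u)$ interpolate the points $x_s/J+N_s$ linearly at the times $u_s$. On $(u_{s-1},u_s)$ we have $\dot P=-\nabla F_J(x_{s-1}/J)$ and $|P-x_{s-1}/J|=o_{\mathbb P}(1)$, uniformly in $s$. The subgradient inequalities for $F_J$ and $F_\infty$ give, for almost every $u$,
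$$\frac12\frac{d}{du}|P-\Phi_u(v)|^2\le F_J(\Phi_u(v))-F_J(P)+F_\infty(P)-F_\infty(\Phi_u(v))+o_{\mathbb P}(1).$$
Both paths have bounded speed. Hence $P(u)\to\Phi_u(v)$ in probability, uniformly on bounded intervals.

Let $n=\lceil r_0J^{1/(1-\beta)}\rceil$, where $\gamma_1r_0^{1-\beta}/(1-\beta)>|v|/\mu$. Uniformly in $s$, we have $u_s=\gamma_1s^{1-\beta}/\{(1-\beta)J\}+o(1)$. Convergence of Riemann sums now gives $y^{-1}\sum_{m\le s<n}x_s\to\mathcal A(v)$, and also $x_n/J\to0$, both in probability.

Apply Lemma 11 from time $n$, with $\varepsilon y$ in place of $y$. The corresponding $a_n$ is $O(1/J)$, and $y/\sqrt t\to\infty$. Thus $|\sum_{s=n}^tx_s|\le C_*\varepsilon y$ with probability tending to one. This proves (21).

*Step 3: small displacements.* By (14), there is $\eta>0$, independent of $m$, such that for large $t$ Lemma 11 applies at level $y/(2C_*)$ whenever $|x_m|\le\eta J$. Since $q\ge3$ and $\kappa<1/3$, we have $y^{1/\beta-q}+ty^{-q}\le2y^{2-q}=o(J^{-q})$. For large $K$, the exponential terms in that lemma are also $o(J^{-q})$. By (16), on $\{|x_m|\le\eta J\}$,

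$$\mathbb P\Big(\Big|\sum_{s=m}^tx_s\Big|>\frac y2\ \Big|\ \mathcal F_m\Big)\le CJ^{-q}\Big\{\sum_{s>m}s^{-q\beta}+o(1)\Big\}. \tag{22}$$

*Step 4: conclusion.* Decrease $\eta$ so that $|\mathcal A(v)|<1/2$ for $|v|\le\eta$. The measure $\nu^{(m)}$ is homogeneous of degree $-q$. It therefore charges neither spheres centered at the origin nor positive level sets of $\alpha^\top\mathcal A$. For $r>1/2$, (20), (21) and the Markov property give
$$J^q\,\mathbb P\Big(\alpha^\top\sum_{s=m}^tx_s>ry,\ |x_m|>\eta J\Big)\to r^{-q\kappa}\,\nu^{(m)}\{\alpha^\top\mathcal A>1\}.$$
The contribution of $|x_m|\le\eta J$ is bounded by (22). By (12), $\mathbb P(\sum_{s<m}|x_s|>\varepsilon y)=O(y^{-q})=o(J^{-q})$. Take $r=1\pm\varepsilon$, and let $t\to\infty$, $\varepsilon\to0$ and $m\to\infty$ in that order. The proof for the norm is identical. □

### G. Proof of Theorem 6

(i) Each term of (7) is a multiple of a power of $z$. It is $O(t^{-\delta})$ at $z=t^{-1/2}$ for some $\delta>0$, and $O(R_t^{-q})$ at $z=R_t$. Consequently,

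$$\int_{t^{-1/2}}^\infty z^{p-1}\bar p_t(z)\,dz\le C_p\big\{t^{-p/2-\delta}\log(et)+R_t^{p-q}\big\}. \tag{23}$$

Integrating (8) gives the upper bound. The lower bound follows from (13) with $r=R_t$.

(ii) By the central limit theorem, mean-square efficiency is equivalent to uniform integrability of $t|\bar x_t|^2$. The hypothesis gives Assumption 2 with $q=q_*$. By bounded convergence in the tail integral, it also gives $\pi(b)=o(b^q)$ as $b\to0$.

In every application of Theorem 1 leading to (8), $\max_sb_s\to0$ as $t\to\infty$, uniformly in $z\ge Kt^{-1/2}$. Using (11) in place of (6), we obtain, uniformly in that range,
$$\mathbb P(|\bar x_t|>z)\le o(1)\,\bar p_t(z)+Ce^{-ctz^2}.$$
Since $R_t^{2-q_*}=1/t$, (23) with $p=2$ proves uniform integrability.

(iii) Uniform integrability gives $tR_t^2\,\mathbb P(|\bar x_t|>R_t)\to0$. As $tR_t^2=R_t^{q_*}$, (13) yields $R_t^{q_*}\mathbb P(|\xi(\omega_0,X)|>CR_t)\to0$. The claim follows because $R_{t+1}/R_t\to1$. □

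### H. Proof of Theorem 7

Note that $\beta_*\in(1/2,1)$ and $q(1-\beta_*)/\theta=(q-1)\beta_*$. Part (ii) therefore follows from Theorem 2.

For (i), suppose that $\mathbb P(|x_t|>z)=o(t^{-(q-1)\beta_*})$. Consider a first step that makes $|x_1|\ge K(1+\Gamma_t)^{1/\theta}$. Lemma 9 shows that $\mathbb P(|x_t|>z)\ge c(1+\Gamma_t)^{-q/\theta}$. Hence

$$\Gamma_t/t^{1-\beta_*}\to\infty. \tag{24}$$

Let $I_t=\{s\le t:\Gamma_t-\Gamma_s\le1\}$. Then $\min I_t\to\infty$. For large $t$, it follows that $\sum_{I_t}\gamma_s>1$ and that $\mathbb P(|x_{s-1}|\le z)\ge1/2$ for all $s\in I_t$. Fix a large constant $r$. By Lemma 9, the event $\{\gamma_s|\xi_s|>r,\ |x_t|>z\}$ has probability at least $c\gamma_s^q$ for $s\in I_t$. Lemma 10 and Hölder's inequality give
$$\mathbb P(|x_t|>z)\ge c\min\Big(1,\sum_{s\in I_t}\gamma_s^q\Big)\ge c\,|I_t|^{1-q}.$$
Thus $|I_t|/t^{\beta_*}\to\infty$, and $\Gamma_t-\Gamma_{t-\lceil t^{\beta_*}\rceil}\le1$ for all large $t$. Iterating gives $\Gamma_t=O(t^{1-\beta_*})$, which contradicts (24).

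For (iii), let $J$ be the function in the proof of Theorem 2, and choose $A>0$ with $J(A)\ge4|x_0|$. Apply Theorem 1 with $a_s=1/J(A-sA/t)$, $w_s=0$ and $\rho_s=\min(1,z/2)$. Condition (4) holds as before. The left side of (5) is at most $1/4+O(1/t)$, and $B_p=O(t^{1-p})$. The result follows from (6). □

## VI. Conclusion and discussion

Under polynomial moment conditions, the concentration of SGD depends on the growth of the objective far from its minimizer. The Nagaev inequality of a sample mean characterizes quadratic growth. For slower growth, the barrier inequality gives the sharp polynomial terms, the tail condition for mean-square efficiency, and the best step-size exponent.

The lower bounds concern the unmodified recursion (1), and do not apply to clipped or projected updates. The upper bounds assume noise tails that are uniform in $\omega$. Extending them to noise that grows with $|\omega-\omega^*|$, and to dependent data, remains open.
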